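# A universal logarithmic cusp for the low-lying eigenvalues of diffusion in a planar incompressible Gaussian flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex eigenvalues $\omega$ of the Fokker-Planck operator for diffusion in a steady incompressible Gaussian flow, the curl of a mollified free field, on a two-dimensional torus of side $\ell$. This is the critical dimension, where the weak-disorder theory of Chalker and Wang breaks down. The molecular diffusivity and the flow strength $\Gamma$ are arbitrary and fixed. Let $s\to0$, and suppose that $\mathcal N=\ell^2s/(4\pi\sqrt{\pi\Gamma\log(1/s)})$ is at least $(\log 1/s)^{1+\delta}$, which allows $\ell\to\infty$ first. We prove that the number of eigenvalues with $|\omega|\le s$ is asymptotic to $\mathcal N$, and that all but a vanishing fraction of them satisfy $|\arg(-\omega)|\le(\pi+o(1))/\log(1/s)$. If also $\mathcal N\le(\log1/s)^{1+\delta_0}$, with $\delta_0$ a small absolute constant, we prove that they are uniformly distributed across this cusp, so that the constant $\pi$ is attained. For larger systems we obtain the uniform law only at the level of a regularised determinant. The proofs build on the homogenization theorem of Armstrong, Bou-Rabee and Kuusi.

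## I. Introduction

This paper concerns the spectrum of diffusion in a steady random flow at the critical dimension, $d=2$. There are two reasons to study it. The eigenvalues near the origin describe how the slowest modes of a passive scalar decay and oscillate. They also test the mean-field theory of non-Hermitian random operators in a setting where the disorder is not a small perturbation.

Chalker and Wang [1,2] calculated the eigenvalue density in the self-consistent Born approximation (SCBA). They found a wedge about the negative real axis, whose width is set by the incompressible part of the flow. For $d=2$, molecular diffusivity $D$ and incompressible strength $\Gamma$, their formulae for the boundary and the density read
$$|\mathrm{Im}\,\omega|=\frac{\pi^2\Gamma}{D^2}|\mathrm{Re}\,\omega|,\qquad \rho(\omega)=\frac{D}{(2\pi)^3\Gamma|\mathrm{Re}\,\omega|}.\tag{1}$$
They restricted the theory to weak disorder and $d>2$, because it has long-wavelength divergences in the plane. Their simulations were two-dimensional, but used samples small enough to cut off these divergences.

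The effect of the divergences on transport is now well understood. Renormalization group calculations [3] predicted that the diffusivity in an incompressible planar flow grows as $\sqrt{\log t}$. Successively sharper bounds were proved in Refs. [4–6]. Armstrong, Bou-Rabee and Kuusi [7] then obtained the exact prefactor, an invariance principle, and quantitative homogenization. For this flow, the spatial decay of the Green function has also been studied numerically [8].

Much less is known about the eigenvalues. Rigorous eigenvalue laws are available for band matrices of growing bandwidth [9], and the slowest mode in a confining potential has been treated perturbatively [10]. We know of no result that locates the complex eigenvalues in the critical flow on the scale of their imaginary parts. Homogenization alone does not do so. Its relative error at frequency $s$ is about $(\log1/s)^{-1/2}$, while the angle we seek is the square of this.

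We prove that, at any disorder strength, the wedge closes at the origin. In all sufficiently large systems, all but a vanishing fraction of the low-lying eigenvalues lie within the angle $(\pi+o(1))/\log(1/s)$, whatever the values of $D$ and $\Gamma$. In a restricted range of system sizes we also prove that they fill this cusp uniformly in angle. There both formulae in Eq. (1) become exact once $D$ is replaced by the scale-dependent diffusivity.

The main step shows that the resolvent consists of a real Fourier multiplier, an explicit Gaussian operator, and a remainder that is small in mean square. The multiplier need not be known accurately. A regularised determinant then makes mean-square control of the remainder sufficient.

Several tools are borrowed. The use of the Poincaré inequality in homogenization follows Ref. [11]. The doubling of the operator is that of Refs. [1,2,12]. Black, Drogin and Hernández [13] justified the SCBA for the Hermitian Anderson model by concentration estimates. Our bound on crossed diagrams is a variant of one due to Bandeira, Boedihardjo and van Handel [14]. Counting eigenvalues as zeros of a regularised determinant is standard [15].

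Section II states the results. Section III reduces the problem to one with weak disorder, and Sec. IV evaluates the regularised determinant. The theorems are proved in Sec. V, and three appendices contain technical estimates.

## II. Model and results

Let $\Phi$ be the Gaussian free field on the square torus of side $\ell$, with covariance $(-\Delta)^{-1}$ on functions of mean zero. Let $\varrho\ge0$ be a smooth radial function of integral one, supported in the unit disc. For fixed $D,\Gamma>0$ we consider
$$\mathcal L_{fp}\,n=D\Delta n-\nabla\cdot(\mathbf Vn),\qquad \mathbf V=2\pi\sqrt\Gamma\,\nabla^\perp(\varrho*\Phi).\tag{2}$$
This is the ensemble of Ref. [2] with $d=2$, $\Gamma_1=\Gamma$, $\Gamma_2=0$ and a smooth cut-off. We list its eigenvalues $\omega_j$ with algebraic multiplicity, and define
$$D(s)=\sqrt{\pi\Gamma\log(1/s)},\qquad \mathcal N=\frac{\ell^2s}{4\pi D(s)}.$$
Throughout, $s\to0$ and $\ell=\ell(s)$ is arbitrary subject to
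$$\mathcal N\ge(\log1/s)^{1+\delta}\tag{3}$$
for a fixed $\delta\in(0,1)$.

**Theorem 1.** *Assume (3). Then $\#\{j:|\omega_j|\le s\}/\mathcal N\to1$ in $L^1$, and for every $\varepsilon>0$,*
$$\mathbb E\,\#\Big\{j:\ 0<|\omega_j|\le s,\ \ |\arg(-\omega_j)|>\frac{\pi+\varepsilon}{\log(1/s)}\Big\}=o(\mathcal N).$$

There is no upper bound on $\ell$, so the theorem applies when $\ell\to\infty$ before $s\to0$.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Assume (3) and $\mathcal N\le(\log1/s)^{1+\delta_0}$. Then the empirical distribution of the points*
$$\big(|\omega_j|/s,\ \arg(-\omega_j)\log(1/s)\big),\qquad 0<|\omega_j|\le s,$$
*converges weakly in probability to the uniform law on $[0,1]\times[-\pi,\pi]$. In particular, the fraction of these eigenvalues that are real tends to zero.*

For the proofs we change units. Define a small wavenumber $k$ by $s=D_kk^2$, where $D_k=\sqrt{2\pi\Gamma\log(1/k)}\sim D(s)$. We measure lengths in units of $1/k$ and times in units of $1/s$. The torus then has side $R=k\ell$, and the operator becomes
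$$\mathcal L=\nu\Delta-\mathbf b\cdot\nabla,\qquad \mathbf b=\nabla^\perp\psi,\qquad \psi=2\pi\sqrt\gamma\,\varrho_k*\Phi,$$
where $\varrho_k$ mollifies at scale $k$. The parameters are
$$\gamma=\frac{\Gamma}{D_k^2}\sim\frac1{\pi\log(1/s)},\qquad \nu=\frac D{D_k}\asymp\gamma^{1/2},\qquad H:=\gamma R^2\ge c\gamma^{-\delta},$$
and $\mathcal N\sim R^2/4\pi$.

We work with the resolvent $T=(1-\mathcal L)^{-1}$. It is a contraction, with eigenvalues $\zeta_j=1/(1-\omega_j/s)$. The disc $|\omega|\le s$ corresponds to $\mathrm{Re}\,\zeta\ge1/2$. If $\zeta=x+iy$, with $x$ in a compact interval $I\subset(0,1)$ and $y=O(\gamma)$, then
$$\frac{|\omega|}s=\frac{1-x}{x}+o(1),\qquad \arg(-\omega)=-\frac{y}{x(1-x)}(1+o(1)).\tag{4}$$
The boundary we seek is therefore $|y|=\pi^2\gamma x(1-x)$.

We fix such an interval $I$. Constants $C,c$ may depend on $D,\Gamma,\varrho,\delta,I$, but never on $\ell$. We put $\Lambda=\log(1/\gamma)$, and write $\vartheta$ for any quantity that is $O(\gamma^c)$ for some $c>0$. Thus $\vartheta$ absorbs powers of $\Lambda$.

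Wavevectors lie in $(2\pi/R)\mathbb Z^2$, and $[f]=(2\pi/R)^2\sum_pf(p)$. The Hilbert-Schmidt norm is $\|\cdot\|_2$. Transposes are taken in position space, so that $M^{\mathsf T}(p,q)=M(-q,-p)$. Finally, $T_0=(1-\Delta)^{-1}$ has symbol $a_0(p)=1/(1+|p|^2)$.

## III. Reduction to weak disorder

We use two results of Ref. [7], namely Theorems B and A there, with $c_*=\pi\Gamma$. Their normalisation is reached by a change of time unit. They concern the operator (2) on the whole plane, in the original units.

**(H1)** For each $\alpha\in(0,1/2)$ there are $C,\beta>0$ such that the following holds for a disc $\mathcal U$ of radius $\rho\ge2$. With probability at least $1-C\exp(-C^{-1}\log^\beta\rho)$, the Dirichlet inverses satisfy
$$\big\|\sqrt{2\pi\Gamma\log\rho}\,(-\mathcal L_{fp})_{\mathcal U}^{-1}-(-\Delta)_{\mathcal U}^{-1}\big\|_{L^\infty\to L^\infty}\le C\rho^2(\log\rho)^{-1/2+\alpha}.$$

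**(H2)** Let $\mathbf r_t$ be the diffusion generated by $\mathcal L_{fp}$, started at the origin. As $t\to\infty$, the process $u\mapsto\mathbf r_{ut}/\sqrt{2tD(1/t)}$ converges in law to standard Brownian motion. The disorder-averaged second moment of $\mathbf r_t$ is at most $Ct\sqrt{\log t}$ for $t\ge10$.

We first transfer (H1) to the torus. On a disc of radius $R/3$, each of the two free fields is, modulo constants, a Dirichlet free field plus an independent centred Gaussian harmonic function $\varphi$. On the concentric disc of radius $R/4$ we therefore have
$$\mathbf b=\mathbf b_0+2\pi\sqrt\gamma\,\nabla^\perp\varphi,\tag{5}$$
where $\mathbf b_0$ has the same law on the torus and in the plane. By scaling, the supremum of $R|\nabla\varphi|$ over the disc of radius $0.3R$ has Gaussian tails uniformly in $R$.

The difference of the two harmonic parts, less a constant and smoothly cut off, is thus a Cameron-Martin shift whose norm has Gaussian tails. Every event $E$ determined by $\mathbf b$ on the inner disc therefore satisfies
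$$\mathbb P_{\rm torus}(E)\le Ce^{-cz^2}+e^{z^2/2}\,\mathbb P_{\rm plane}(E)^{1/2}\qquad(z>0).$$
Hence, for a disc of radius $\rho\in[\gamma^C,\gamma^{-1/4}]$ in the new units,
$$\|(-\mathcal L)_{\mathcal U}^{-1}-(-\Delta)_{\mathcal U}^{-1}\|_{L^\infty\to L^\infty}\le C\gamma^{1/2-\alpha}\rho^2\tag{6}$$
outside an event whose probability is smaller than any power of $\gamma$. Here we used $D_{k/\rho}/D_k=1+O(\gamma\Lambda)$.

For a stationary random function $f$, write $f\prec u$ if, for every $\alpha>0$, the probability that $\sup_{|\mathbf r|\le1}f>\gamma^{-\alpha}u$ is smaller than any power of $\gamma$. The same then holds on discs of radius $\gamma^{-C}$.

Put $G_m=(m-\mathcal L)^{-1}$, $G_m^0=(m-\Delta)^{-1}$ and $E_m=G_m-G_m^0$. For a kernel $M$, let $|M|_q(\mathbf r)=\|M(\mathbf r,\cdot)\|_{L^q}$. Since $\nabla\cdot\mathbf b=0$, the maximum principle, the energy identity and Nash's argument [16] give the deterministic bounds
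$$|G_m|_1=1/m,\qquad \|\nabla G_m\|\le(\nu m)^{-1/2},\qquad |G_m|_2\le C(\nu m)^{-1/2}\qquad(m\ge1).\tag{7}$$
Transposition reverses $\mathbf b$ and so preserves the law. All such estimates therefore hold for the transposed kernels too.

**Lemma 1.** *For $1\le m\le\gamma^{-C}$, with any fixed $C$,*
$$|E_m|_1\prec\gamma^{1/2}m^{-1},\qquad |E_m|_2\prec\gamma^{1/2}m^{-1/2}.$$
*The probability that the diffusion travels a distance $\gamma^{-1/4}$ before an independent exponential time of rate $m$ is $\prec\gamma^n$ for every $n$, both on the torus and in the plane.*

*Proof.* Take a disc $\mathcal U$ of radius $\gamma^{-\alpha}m^{-1/2}$, with $\alpha$ small. The killed resolvent $P=m(m-\mathcal L)_{\mathcal U}^{-1}$ is sub-Markovian, and $1-P=(1+m(-\mathcal L)_{\mathcal U}^{-1})^{-1}$. The same holds for its analogue $P^0$ for $\Delta$. By Eq. (6), $\|P-P^0\|_{L^\infty\to L^\infty}\le C\gamma^{1/2-3\alpha}$.

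On the middle half of $\mathcal U$ we have $1-P^01\le\gamma$, and hence $1-P1\le C\gamma^{1/2-3\alpha}$. The kernels $mG_m$ and $mG_m^0$ have mass one and dominate $P$ and $P^0$. This gives the first bound, after covering the unit disc. Since $1-P1$ is the probability of leaving $\mathcal U$ before the exponential time, the strong Markov property gives the last assertion.

For the second bound, the identity $G_m=G_{2m}+mG_mG_{2m}$ gives
$$E_m=E_{2m}+mE_mG_{2m}+mG_m^0E_{2m}.$$
Suppose that $|G_m|_2\prec um^{-1/2}$ for all polynomially large $m$, where $u\ge1$. Minkowski's inequality gives $m|E_mG_{2m}|_2\prec u\gamma^{1/2}m^{-1/2}$. The Schur test gives $m|G_m^0E_{2m}|_2\prec\gamma^{1/2}m^{-1/2}$. In both cases distant points are negligible, by the last assertion of the lemma and Eq. (7).

Sum over $m,2m,4m,\dots$ up to $m\gamma^{-2}$, and use Eq. (7) for the remaining term. This yields $|E_m|_2\prec u\gamma^{1/2}m^{-1/2}$. By Eq. (7) we may start from $u=\gamma^{-1/4}$. One application then allows $u=1$, and a second proves the claim. ∎

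**Lemma 2.** *The operator $\mathbb ET$ is a Fourier multiplier with a real even symbol $a_R$, and $\sup|a_R-a_0|\to0$. There is a real radial function $a_\infty$, with uniformly bounded second derivatives, such that $a_\infty\to a_0$ in $C^1_{\rm loc}$ and $\sup|a_R-a_\infty|\le C\gamma^{3/2}$.*

*Proof.* The first sentence follows from invariance under translations and $\mathbf r\to-\mathbf r$, and from Lemma 1. The symbol $a_R$ is the averaged characteristic function of the displacement at an exponential time $\tau$ of rate one. Let $a_\infty$ be the same quantity in the plane. It is radial by isotropy. Its regularity and convergence follow from (H2), since second moments at bounded original times are bounded by stationarity.

To compare the two, stop the diffusion at $\tau$ or on leaving the disc where Eq. (5) holds. Leaving has negligible probability, by Lemma 1. The second drift in Eq. (5) has Girsanov density $e^{M-\langle M\rangle/2}$, with $\langle M\rangle\le C\tau\gamma\nu^{-1}\sup|\nabla\varphi|^2$.

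Since $\varphi$ and $-\varphi$ have the same law, we may replace this density by $e^{-\langle M\rangle/2}\cosh M$. That has mean one and is at least $1-\langle M\rangle/2$. Its $L^1$ distance from $1$ is therefore at most $\mathbb E\langle M\rangle\le C\gamma/(\nu R^2)\le C\gamma^{3/2}$. Both averaged laws are thus within $C\gamma^{3/2}$ of the law for the drift $\mathbf b_0$. ∎

Put $K=\gamma^{-1/10}$. Let $a=a_\infty$ for $|p|\le K$ and $a=a_R$ otherwise, and use the same letter for the multiplier. There is a fixed annulus $\mathcal A$ on which $a$ has radial derivative at most $-c$, and outside which $\mathrm{dist}(a,I)\ge c$. For $x\in I$ define
$$w_x=\frac1{|x-a|+\gamma},\qquad \bar w_x=1+[w_x1_{\mathcal A}].$$
The next lemma, proved in Appendix B, allows sums over wavevectors to be replaced by integrals.

**Lemma 3.** *For every $\alpha>0$, $\bar w_x\le C_\alpha\gamma^{-\alpha}$ on $I$. There are $c_1>0$ and a tiling of $\mathcal A$ by polar cells $Q$, of radial width $\asymp\gamma^{1+c_1}$ and angle $\asymp\gamma^{c_1}$, such that*
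$$\sum_Q\big|[1_Q]-|Q|\big|\,\sup_Qw_x\le\vartheta$$
*for all $x\in I$ outside a set of measure $\vartheta$.*

We call such $x$ *regular*. For regular $x$ we have $\bar w_x\le C\Lambda$. Also, a sector of angle $\vartheta$, or one radial layer of cells, contributes only $\vartheta$ to $[w_xa_0^{3/2}]$. It follows that $[f1_{\mathcal A}]=\int_{\mathcal A}f+\vartheta$ whenever $|f|\le\Lambda^Cw_x$ and $f$ varies by at most $\vartheta w_x$ on each cell, apart from a bounded number of such sectors and layers. Outside $\mathcal A$, our sums are ordinary Riemann sums.

We call $\zeta$ *admissible* if $|\zeta|\le3$ and $w:=1/|\zeta-a|\le Cw_x$ for some $x\in I$. We call it *regular* if this $x$ can be chosen regular. Set
$$A=\zeta-a,\qquad U=A/|A|,\qquad B=w^{1/2},\qquad Z=B(T-a)B,$$
so that $B(\zeta-T)B=U-Z$.

The Gaussian approximation to $T-a$ is $F^{(1)}=-T_0\,\mathbf b\cdot\nabla\,T_0$. It is real and antisymmetric in position space, and
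$$\mathbb E|F^{(1)}(p,q)|^2=\gamma\Big(\frac{2\pi}R\Big)^2\hat\varrho\big(k(p-q)\big)^2\sigma(p,q),\qquad \sigma(p,q)=a_0(p)^2a_0(q)^2\frac{|p\wedge q|^2}{|p-q|^2}.\tag{8}$$
Here $\hat\varrho(0)=1$, $\sigma(p,p)=0$, and $\sigma(p,q)\le a_0(p)^{3/2}a_0(q)^{3/2}$.

Let $\tilde F$ be the restriction of $F^{(1)}$ to $|p|,|q|\le K$, where $\hat\varrho=1+\vartheta$. Let $F$ be obtained from $\tilde F$ by deleting the entries with $|\sin\angle(p,q)|<\theta:=\gamma^{\delta/4}$. Put $X=BFB$.

**Lemma 4.** *For admissible $\zeta$,*
$$\mathbb E\|B\tilde FB\|_2^2\le CH\bar w_x^2,\qquad \mathbb E\|Z-B\tilde FB\|_2^2\le CH\bar w_x^2\gamma^{1/10}.$$
*For regular $\zeta$, $\mathbb E\|X\|_2^2\le CH\Lambda^2$ and $\mathbb E\|Z-X\|_2^2\le H\vartheta$.*

*Proof.* Equation (8) gives the bounds on $B\tilde FB$ and $X$. It shows that the entries of $F^{(1)}$ beyond $K$ contribute at most $CH\bar w_x^2/K$ to the weighted squared norm. For regular $\zeta$, the deleted sectors contribute $H\vartheta$. By Lemma 2, $a_R-a$ contributes at most $CH\gamma\bar w_x$.

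Let $\Pi$ project onto $|p|>K_1:=\gamma^{-6}$. From $T=G_m+(m-1)TG_m$ and Eq. (7),
$$\|\Pi T\|_2\le CR(\nu m)^{-1/2}\big(1+m\nu^{-1/2}K_1^{-1}\big).$$
With $m=\gamma^{-5}$ this is at most $CR\gamma^2$, and the same holds for $T\Pi$. These entries are negligible, and it remains to estimate $F^{(2)}=T-\mathbb ET-F^{(1)}$ for $|p|,|q|\le K_1$.

Put $u_q=Te^{iq\cdot\mathbf r}$ and $v_p=T^{\mathsf T}e^{-ip\cdot\mathbf r}$, and define $u_q^0,v_p^0$ likewise with $T_0$. A divergence-free variation $\delta\mathbf b$ changes $F^{(2)}(p,q)$, to first order, by
$$-R^{-2}\int\delta\mathbf b\cdot\big[(v_p-v_p^0)\nabla u_q-(u_q-u_q^0)\nabla v_p^0\big].$$
The second term has been integrated by parts. The covariance of $\mathbf b$ is at most $4\pi^2\gamma$ as an operator on $L^2$, and $\mathbb EF^{(2)}=0$. The Gaussian Poincaré inequality and stationarity therefore give
$$\sum_{|p|,|q|\le K_1}w(p)w(q)\,\mathbb E|F^{(2)}(p,q)|^2\le CH\,\mathbb E(f_1g_1+f_2g_2),\tag{9}$$
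where, with all sums cut off at $K_1$,
$$f_1=[w|v_p-v_p^0|^2],\quad g_1=[w|\nabla u_q|^2],\quad f_2=[w|u_q-u_q^0|^2],\quad g_2=[w|\nabla v_p^0|^2].$$

Apply Lemma 1, using its $L^1$ bound on $\mathcal A$, and its $L^2$ bound with Parseval's identity outside $\mathcal A$. This gives $f_1,f_2\prec\gamma\bar w_x$. Deterministically, $f_1,f_2\le C\bar w_x/\nu$ and $g_2\le C\Lambda\bar w_x$.

For $g_1$, take a power of two $M\asymp K_1^2$ and write
$$\nabla T=\nabla G_M+\sum_{m=1,2,4,\dots,M/2}m\nabla G_mG_{2m}.$$
Lemma 1 gives $\mathbb E\|G_{2m}\|_2^2\le CR^2/m$. With Eq. (7), this yields $\mathbb Eg_1\le C\Lambda^2\bar w_x/\nu$.

We also need a crude bound on $g_1$, for the exceptional event in $f_1\prec\gamma\bar w_x$. Test the equation for $u_q$ against $\chi^2\bar u_q$, where $\chi$ is a smooth cut-off at unit scale. Using $|u_q|\le1$ and $\mathbf b=\nabla^\perp\psi$, we find
$$\|\chi\nabla u_q\|_{L^2}\le C\nu^{-1}\big(1+\|\psi-\bar\psi\|_{L^2(\mathrm{supp}\,\chi)}\big),$$
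where $\bar\psi$ is the local mean. The last norm has bounded moments, since $\gamma\log(1/k)=1/2\pi$. So the exceptional event contributes less than any power of $\gamma$.

The right side of Eq. (9) is therefore at most $CH\bar w_x^2\gamma^{1-\alpha}/\nu\le CH\bar w_x^2\gamma^{1/2-\alpha}$, for any $\alpha>0$. ∎

## IV. Application of the SCBA

The eigenvalues of $T$ outside $[-1,1]$ are the zeros, with multiplicity, of the regularised determinant [17]
$$\Xi(\zeta)={\det}_2\big(1-A^{-1}(T-a)\big)={\det}_2(1-U^*Z).$$
It is analytic there, with $\Xi(\infty)=1$ and $\log|\Xi|\le\frac12\|Z\|_2^2$. For finite matrices $Z$, define
$$\Psi_\epsilon(Z)=\frac12\log\det\frac{|U-Z|^2+\epsilon^2}{1+\epsilon^2}+\frac{\mathrm{Re}\,\mathrm{Tr}\,U^*Z}{1+\epsilon^2}+\frac{\epsilon^2\|Z\|_2^2}{2(1+\epsilon^2)}.$$
Then $\Psi_0=\log|\Xi|$. If $\tau_i$ are the eigenvalues of $|U-Z|^2$, differentiation in $\epsilon^2$ gives
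$$\Psi_\epsilon(Z)-\log|\Xi|=\frac12\sum_i\int_0^{\epsilon^2}\frac{(\tau_i-1)^2\,de}{(\tau_i+e)(1+e)^2}\ \ge0.\tag{10}$$

The function $\Psi_\epsilon$ and its gradient vanish at $Z=0$. Its determinant is that of $\left(\begin{smallmatrix}\epsilon&U-Z\\-(U-Z)^*&\epsilon\end{smallmatrix}\right)$, up to a constant factor, and this matrix has an inverse of norm at most $1/\epsilon$. So the Hessian of $\Psi_\epsilon$ is at most $2\epsilon^{-2}$ in Hilbert-Schmidt norm. Hence $\Psi_\epsilon$ and Eq. (10) extend to Hilbert-Schmidt operators. From now on, $\Lambda^{-40}\le\epsilon\le\Lambda^{-10}$. For regular $\zeta$, Lemma 4 gives
$$\mathbb E|\Psi_\epsilon(Z)-\Psi_\epsilon(X)|\le C\epsilon^{-2}\,\mathbb E\,\|Z-X\|_2\big(\|Z\|_2+\|X\|_2\big)\le H\vartheta.\tag{11}$$

Put $S(p,q)=\mathbb E|F(p,q)|^2$ and
$$h(\zeta)=\frac12\mathrm{Re}\sum_{p,q}\frac{S(p,q)}{A(p)A(q)}.$$
This function is harmonic off $[-1,1]$ and vanishes at infinity. For $x\in I$, define the radius $\kappa$ by $a(\kappa)=x$, and set
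$$\mu_x=\frac{2\pi\kappa}{|a'(\kappa)|},\qquad \sigma_x=\tfrac12a_0(\kappa)^4\kappa^2,\qquad y_B=2\pi\gamma\sigma_x\mu_x.$$
By Lemma 2, uniformly on $I$,
$$\mu_x\to\pi/x^2,\qquad y_B/\gamma\to Y_x:=\pi^2x(1-x).\tag{12}$$

**Proposition 5.** *Assume (3).*

*(a) If $\zeta=x+iy$, with $x$ regular and $c\gamma\le y\le C\gamma$, then*
$$\mathbb E\Big|\Psi_\epsilon(Z)-h(\zeta)-\frac{R^2\mu_x}{8\pi}\,y_B\Big(1-\frac y{y_B}\Big)_+^2\Big|\le CH\sqrt\epsilon.$$

*(b) If $\zeta$ is regular and $|A|\ge\gamma^{1/2}$ everywhere, then $\mathbb E|\Psi_\epsilon(Z)-h(\zeta)|\le CH\sqrt\epsilon$.*

*Proof.* By Eq. (11) we may replace $Z$ by $X$. Appendix A shows that $\mathrm{Var}\,\Psi_\epsilon(X)\le H\vartheta$, so only the mean is needed.

On the modes $|p|\le K$, and for $0\le t\le1$, introduce
$$\mathcal H_t=\begin{pmatrix}\epsilon|A|&A-\sqrt t\,F\\-\bar A-\sqrt t\,F&\epsilon|A|\end{pmatrix}.$$
The law of $F$ is invariant under translations, $p\to-p$ and $F\to-F$. Hence $\mathbb E\mathcal H_t^{-1}$ is diagonal in $p$, with blocks $\left(\begin{smallmatrix}g&-\bar m\\m&g\end{smallmatrix}\right)$. Both $g>0$ and $m$ are even in $p$, and are at most $w/\epsilon$ in modulus.

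Gaussian integration by parts, with the corrections bounded in Appendix A, gives the SCBA equations
$$(g,\bar m)=\frac{(\hat\eta,\hat A)}{|\hat A|^2+\hat\eta^2}+\vartheta w,\qquad \hat\eta=\epsilon|A|+tSg,\qquad \hat A=A+tSm,\tag{13}$$
and also
$$\frac d{dt}\,\mathbb E\tfrac12\log\det\mathcal H_t=\frac12\sum_{p,q}S(p,q)\big(g(p)g(q)+\mathrm{Re}\,m(p)m(q)\big)+H\vartheta.\tag{14}$$
The integral of Eq. (14) over $[0,1]$ is $\mathbb E\Psi_\epsilon(X)+O(H\epsilon^2\Lambda^2)$.

We have $|Sg|+|Sm|\le C\gamma\Lambda/\epsilon$. So wherever $|A|\ge\gamma^{1/2}$, Eq. (13) gives
$$g=\frac{\epsilon w}{1+\epsilon^2}+\vartheta w,\qquad m=\frac1{(1+\epsilon^2)A}+\vartheta w.\tag{15}$$
Substitution in Eq. (14) proves (b).

For (a), we first show that the self-energy is nearly constant on the shell $\Sigma=\{|a-x|\le\gamma^{1/2}\}$. For $p,q\in\Sigma$ outside the deleted sectors,
$$\sigma(p,q)=\sigma_x\big(1+\cos\angle(p,q)\big)+\vartheta.$$
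The cosine drops out of sums against even functions. Off $\Sigma$ we use Eq. (15), whose main terms are radial, and replace sums by integrals. Thus on $\Sigma$ we have $Sg=g_*+\gamma\vartheta$ and $Sm=m_*+\gamma\vartheta$, with constants
$$g_*=\gamma\big(\sigma_x[g1_\Sigma]+g_{\rm off}\big),\qquad m_*=\gamma\big(\sigma_x[m1_\Sigma]+m_{\rm off}\big).\tag{16}$$
Here $c\epsilon\le g_{\rm off}\le C\epsilon\Lambda$. Also $m_{\rm off}=O(\Lambda)$ may be taken real, because $|\mathrm{Im}(1/A)|\le\vartheta w$ off $\Sigma$.

Put $u=x-a(p)+t\,\mathrm{Re}\,m_*$ and $\tilde y=y+t\,\mathrm{Im}\,m_*$. On $\Sigma$, Eq. (13) holds with $\hat A=u+i\tilde y$ and $\hat\eta=\epsilon|A|+tg_*$. In particular $g+|m|\le C/(|u|+\epsilon y)+\vartheta w$, so that $g_*+|m_*|\le C\gamma\Lambda$.

Let $\eta_0$ be the value of $\hat\eta$ at $u=0$. Then
$$\hat\eta=\eta_0+O(\epsilon|u|),\qquad \eta_0=tg_*+O(\epsilon\gamma\Lambda),\qquad \eta_0\ge\epsilon y.$$
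Write $(\eta_0,\tilde y)=r(\cos\phi,\sin\phi)$. The denominator in Eq. (13) is $(u^2+r^2)(1+O(\epsilon))$, and the area element on $\Sigma$ is $(\mu_x+\vartheta)\,du$. Integration gives
$$[g1_\Sigma]=\pi\mu_x\cos\phi+O(\epsilon\Lambda),\qquad [m1_\Sigma]=-i\pi\mu_x\sin\phi+O(\epsilon\Lambda).\tag{17}$$
With Eq. (16), this becomes
$$\big(r-\tfrac12ty_B\big)\cos\phi=O(\epsilon\gamma\Lambda),\qquad \big(r+\tfrac12ty_B\big)\sin\phi=y+O(\epsilon\gamma\Lambda).\tag{18}$$

Positivity selects the solution. Since $\hat\eta\ge tg_*$, we have $[g1_\Sigma]\ge(1-C\epsilon)\pi\mu_xtg_*/r-\vartheta$. Insert this in Eq. (16), and use $g_{\rm off}\ge c\epsilon$ to absorb $\vartheta$. The result is $r\ge(1-C\epsilon)ty_B/2$.

There are now two cases. If $r-ty_B/2\le\gamma\sqrt\epsilon$, then Eq. (18) gives $ty_B\sin\phi=y+O(\gamma\sqrt\epsilon)$. Otherwise it gives $\cos\phi=O(\sqrt\epsilon\Lambda)$, $\sin\phi>0$ and $y\ge ty_B-O(\gamma\sqrt\epsilon)$. In both cases, since $y\ge c\gamma$,
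$$\sin\phi=\min\{1,y/(ty_B)\}+O(\sqrt\epsilon).\tag{19}$$

Finally we subtract $h$ from the right side of Eq. (14). Pairs with both wavevectors off $\Sigma$ contribute $O(H\epsilon\Lambda^2)$, by Eq. (15). So do pairs with exactly one wavevector in $\Sigma$. Indeed $m_{\rm off}$ is real, while $[m1_\Sigma]$ and $[1_\Sigma/A]=-i\pi\mu_x+\vartheta$ are imaginary up to $O(\epsilon\Lambda)$. By Eq. (17), pairs within $\Sigma$ contribute, with the same error,
$$\frac12\Big(\frac R{2\pi}\Big)^2\gamma\sigma_x(\pi\mu_x)^2\big(\cos^2\phi-\sin^2\phi+1\big)=\frac{R^2\mu_x}{8\pi}\,y_B\cos^2\phi.$$
By Eq. (19), $\int_0^1\cos^2\phi\,dt=(1-y/y_B)_+^2+O(\sqrt\epsilon)$. This proves (a). ∎

## V. Location of the eigenvalues

*Proof of Theorem 1.* We first count the eigenvalues. Lemma 1 gives $\mathbb E\|T-T_0\|_2^2=o(R^2)$. Hence $\mathrm{Tr}\,T^n=\mathrm{Tr}\,T_0^n+o(R^2)$ in $L^1$, for each $n\ge2$. Schur's inequalities give
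$$\sum_j|\zeta_j|^2\le\|T\|_2^2,\qquad \sum_j(\mathrm{Im}\,\zeta_j)^2\le\|T-T_0\|_2^2.$$
By Lidskii's theorem and polynomial approximation, for every closed interval $J\subset(0,1]$,
$$R^{-2}\#\{j:\mathrm{Re}\,\zeta_j\in J\}\to\int_J\frac{dx}{4\pi x^2}\qquad\text{in }L^1.\tag{20}$$
The choice $J=[1/2,1]$ proves the first assertion.

For the second, fix a short interval inside $I$. Move its endpoints by at most $\vartheta$ to regular values $x_1<x_2$. Let $y_1$ be the maximum of $y_B$ on $[x_1,x_2]$, and consider the simply connected domain
$$\mathcal O=\{|\zeta|>2\}\cup\{\infty\}\cup\{x_1<x<x_2,\ y>y_1\}.$$
Let $\mathfrak g$ and $\mathfrak m$ be its Green function and harmonic measure, with pole at infinity. Since $\Xi(\infty)=1$ and $h(\infty)=0$, Jensen's formula gives
$$\sum_{\zeta_j\in\mathcal O}\mathfrak g(\zeta_j)=\int_{\partial\mathcal O}(\log|\Xi|-h)\,d\mathfrak m.\tag{21}$$

Two parts of the boundary are exceptional: the irregular points on the bottom of the channel, and its sides below height $\gamma^{1/2}$. Near the bottom, $\mathfrak m$ is at most $C$ times arclength, so these parts have measure $\vartheta$. On them, Lemmas 3 and 4 bound the mean of the integrand from above by $C_\alpha H\gamma^{-\alpha}$, for any $\alpha>0$.

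Everywhere else, Eq. (10) and Proposition 5 bound this mean from above by $CH\sqrt\epsilon$, because $y_1\ge y_B$. The expectation of Eq. (21) is therefore $o(H)$.

For $x$ in the middle half of $[x_1,x_2]$ and $y_1<y\le1$, the Hopf lemma gives $\mathfrak g\ge c(y-y_1)$. So for each $\varepsilon>0$, the expected number of eigenvalues in this middle half with $y>y_1+\varepsilon\gamma$ is $o(H/\gamma)=o(R^2)$.

Cover $[1/2,1-\varepsilon']$ by the middle halves of finitely many short intervals. By Eq. (20), there are only $O(\varepsilon'R^2)$ eigenvalues with $x>1-\varepsilon'$. The theorem now follows from Eqs. (4) and (12) and symmetry under complex conjugation. ∎

Theorem 2 requires the reverse of inequality (10). The upper bound on $\mathcal N$ enters only through the following lemma, proved in Appendix C.

**Lemma 6.** *There is an absolute $\delta_0>0$ such that the following holds if $c\gamma^{-\delta}\le H\le C\gamma^{-\delta_0}$. For $x\in I$ outside a set of measure $o(1)$, and $c\gamma\le y\le C\gamma$, we have $\|(U-Z)^{-1}\|\le1/\gamma$ with probability $1-o(1)$, uniformly in $x$ and $y$.*

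*Proof of Theorem 2.* Take $\epsilon=\Lambda^{-40}$, and let $x$ be regular and as in Lemma 6. We estimate the right side of Eq. (10).

Since $\sum_i(\sqrt{\tau_i}-1)^2\le\|Z\|_2^2$, the terms with $\tau_i\ge\epsilon$ contribute at most $C\epsilon\|Z\|_2^2$. Each remaining term is at most $C\Lambda$, by Lemma 6. By Eq. (10) itself, the number of such terms is at most $C(\Psi_{2\sqrt\epsilon}-\Psi_{\sqrt\epsilon})$. Proposition 5 bounds the mean of this difference by $CH\epsilon^{1/4}$. Hence $\Psi_\epsilon-\log|\Xi|=o(H)$ in probability.

Now choose $x_0$ uniformly from an interval inside $I$, independently of the flow. The function
$$\Upsilon(z)=H^{-1}(\log|\Xi|-h)(x_0+\gamma z)$$
is subharmonic for $\mathrm{Im}\,z>0$. By Proposition 5 and the last paragraph, for each fixed $z$,
$$\Upsilon(z)-\frac{Y_{x_0}}{8x_0^2}\Big(1-\frac{\mathrm{Im}\,z}{Y_{x_0}}\Big)_+^2\to0\qquad\text{in probability}.$$

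The upper bounds used for Eq. (21) show that $\mathbb E\Upsilon_+$ is locally bounded. By the submean inequality, the local suprema of $\Upsilon$ are bounded above in probability. Subharmonic functions that are locally bounded above, and converge in measure to a finite limit, converge in $L^1_{\rm loc}$ [18]. We may therefore apply $\Delta/2\pi$. For smooth $f\ge0$ with compact support in the upper half-plane,
$$\frac1H\sum_jf\Big(\frac{\zeta_j-x_0}\gamma\Big)-\frac1{8\pi x_0^2Y_{x_0}}\int_{0<\mathrm{Im}\,z<Y_{x_0}}f\to0\qquad\text{in probability}.$$

Average over $x_0$, using Fatou's lemma, and include complex conjugates. In the variables $(x,Y)=(x,y/\gamma)$, the number of eigenvalues in any rectangle, divided by $R^2$, is then at least its mass under
$$\frac{dx}{4\pi x^2}\;\frac{1_{|Y|<Y_x}\,dY}{2Y_x},\tag{22}$$
up to an error that vanishes in probability. By Eq. (20), this measure already accounts for all but $o(R^2)$ of the eigenvalues with $x\ge1/2$. The lower bounds are therefore asymptotic equalities. Under the change of variables (4), the measure (22), once normalised, becomes the uniform law in the theorem. ∎

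## VI. Summary

For an incompressible Gaussian flow of any strength in two dimensions, we have obtained a Weyl law with a logarithmic correction. We have also shown that all but a vanishing fraction of the low-lying eigenvalues lie within the angle $(\pi+o(1))/\log(1/s)$. Both statements hold for every system size satisfying (3), including the infinite-volume limit.

In the range of sizes in Theorem 2, the eigenvalue density and its boundary are given by Eq. (1) with $D$ replaced by $D(s)$. We have not proved that the eigenvalues fill the cusp in larger systems. Proposition 5 shows that the regularised determinant has the corresponding form there. What remains is to show that the right side of Eq. (10) is $o(H)$. Compressible flows and individual outlying eigenvalues are also outside our results.

## Appendix A: Corrections to the SCBA

Let $\zeta$ be regular. Write $X\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)=\sum_j\xi_jX_j$, with independent standard real Gaussians $\xi_j$ and anti-Hermitian matrices $X_j$. After a rotation of the $\xi_j$, the $X_j$ are orthogonal in the Hilbert-Schmidt inner product. Put $v=\max_j\|X_j\|_2$ and $W=\sum_jX_j^*X_j$. By Eq. (8), $\|W\|\le C\Lambda$ and $\mathrm{Tr}\,W\le CH\Lambda^2$.

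We first show that $v^2=\vartheta$. Distinct pairs $\pm n$ of Fourier modes of $\mathbf b$ are independent, so
$$v^2\le C\max_n\sum_{p-q=n}w(p)w(q)S(p,q).$$
Terms with $p$ or $q$ outside $\mathcal A$ contribute at most $C\gamma\Lambda$.

For the other terms, suppose that $|p|$ and $|q|$ are within $d_1$ and $d_2$ of $\kappa$, with $d_1\le d_2$. Then $2p\cdot n=|n|^2+O(d_2)$, while $|p\wedge n|\ge c\theta$. So the direction of $p$ lies in two arcs of length $Cd_2/\theta$. There are thus at most $C(1+Rd_1)(1+Rd_2/\theta)$ such $p$. Summing over dyadic $d_1,d_2\ge\gamma$, we find
$$v^2\le C\gamma\Lambda+\frac{C\gamma}{\theta R^2}\big(\gamma^{-1}+R\Lambda\big)^2\le\frac C\theta\big(H^{-1}+\gamma\Lambda^2\big)=\vartheta.$$
The gradient of $\Psi_\epsilon$ at $X$ has norm at most $2\epsilon^{-2}\|X\|_2$. The Poincaré inequality therefore gives $\mathrm{Var}\,\Psi_\epsilon(X)\le Cv^2\epsilon^{-4}\mathbb E\|X\|_2^2\le H\vartheta$.

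Next, let $G=(B\mathcal H_tB)^{-1}$, so that $\|G\|\le1/\epsilon$. Gaussian integration by parts gives the exact identities
$$B\mathcal H_0B\,\mathbb EG-t\,\mathbb E\sum_jX_jGX_jG=1,\qquad \frac d{dt}\mathbb E\log\det\mathcal H_t=-\frac12\mathrm{Tr}\,\mathbb E\sum_jX_jGX_jG.$$
Replacing each $G$ by $\mathbb EG$ yields the main terms of Eqs. (13) and (14). By the Gaussian covariance identity, the error in this replacement is $t$ times an average of crossed diagrams
$$\mathcal C=\sum_{j,l}X_jGX_lGX_jG'X_lG',$$
where $G'$ is a correlated copy of $G$.

We bound these as in Ref. [14]. Let $M_1,M_2,M_3$ be contractions, let $z$ be a vector, and put $z_j=\sum_lX_lM_2X_jM_3X_lz$. With $e$ running over an orthonormal basis, two uses of orthogonality give
$$\sum_j\|z_j\|^2\le v^2\sum_e\Big\|\sum_lX_lze^*X_l\Big\|_2^2\le v^4\langle z,Wz\rangle.$$
By the Cauchy-Schwarz inequality, $\sum_{j,l}X_jM_1X_lM_2X_jM_3X_l=W^{1/2}MW^{1/2}$ for some $M$ with $\|M\|\le v^2$. Hence
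$$\|\mathcal C\|\le v^2\epsilon^{-4}\|W\|=\vartheta,\qquad |\mathrm{Tr}\,\mathcal C|\le v^2\epsilon^{-4}\,\mathrm{Tr}\,W=H\vartheta.$$
These give the errors stated in Eqs. (13) and (14).

## Appendix B: Discreteness of the wavevectors

We prove Lemma 3. It suffices to bound $\bar w_x$ and to find a tiling with
$$\sum_Q\big|[1_Q]-|Q|\big|\le\vartheta.\tag{23}$$
Indeed $\int_I\sup_Qw_x\,dx\le C\Lambda$, so Markov's inequality then applies.

If $R\ge\gamma^{-2}$, the cells are much larger than the lattice spacing, and both claims are immediate. Suppose that $R<\gamma^{-2}$. The bound on $\bar w_x$ follows from $H\ge1$ and the fact that an integer $N$ is a sum of two squares in $O(N^\alpha)$ ways, for every $\alpha>0$.

For Eq. (23), write $p=2\pi n/R$ and $H_1=H\gamma^{c_1}$. Take smooth compactly supported functions $\chi$ and $f$, with $\chi$ supported near $\mathcal A$. Let $\mathcal E(\lambda)$ be the difference between
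$$\sum_{n\in\mathbb Z^2}\chi(2\pi n/R)\,f\big((|n|^2-\lambda)/H_1\big)$$
and the corresponding integral. Put $\Theta(t)=\sum_n\chi(2\pi n/R)e^{2\pi it|n|^2}$, and let $\Theta_0(t)$ be its corresponding integral. By Plancherel's theorem,
$$\int|\mathcal E(\lambda)|^2d\lambda=H_1^2\int|\hat f(H_1t)|^2\,|\Theta(t)-\Theta_0(t)|^2dt.$$
Below, $C'$ denotes a constant that depends polynomially on finitely many derivatives of $\chi$ and $f$.

Take $M=C_1R$ with $C_1$ large. For $|t|\le1/M$, Poisson summation gives $|\Theta-\Theta_0|\le C'$. For $|t|>1/M$, integration by parts gives $|\Theta_0|\le C'$.

Every $t$ in the second range satisfies $|t-j/q|\le1/(qM)$, for some coprime $j\ne0$ and $q\le M$. For a fixed smooth bump $\chi_0$, the classical bound on quadratic exponential sums [19] states that, uniformly in $u$,
$$\Big|\sum_{n\in\mathbb Z}\chi_0(n/M)e^{2\pi i(tn^2+un)}\Big|\le\frac{CM}{\sqrt q\,(1+M|t-j/q|^{1/2})}.$$
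Fourier expansion of $\chi$ then shows that $\int|\Theta|^2\le C'R^2/q^2$ on each such arc. Therefore
$$\int|\mathcal E|^2\le C'H_1+C'H_1^2\sum_{q\le M}\frac{R^2}{q^2}\sum_{j\ne0}\Big(1+\frac{H_1|j|}q\Big)^{-2}\le C'H_1R^2\log R.$$

Take cells in which $|n|^2$ ranges over an interval of length $H_1$. Bound the indicator of each cell above and below by products $\chi f$ whose integrals differ by a fraction $O(\gamma^{c_1})$. Then $C'\le C\gamma^{-C_2c_1}$, with $C_2$ absolute. Average over the radial offset of the tiling. The mean of the left side of Eq. (23) is at most $C\gamma^{c_1}+C\gamma^{-C_3c_1}(\Lambda/H)^{1/2}$, with $C_3$ absolute. This is $\vartheta$ if $c_1$ is small compared with $\delta$. ∎

## Appendix C: The smallest singular value

We prove Lemma 6, taking $x$ regular. In this appendix, the exponent in $H^C$ is always an absolute constant. Define
$$\Sigma_0=\{|a-x|\le H\gamma\},\qquad \Sigma_1=\{|a-x|\le\gamma^{99/100}\}.$$
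For small $\delta_0$ we have $\Sigma_0\subset\Sigma_1$. Also $\Sigma_0$ contains at most $CH^2\Lambda$ wavevectors. After discarding a set of $x$ of measure $o(1)$, two further properties hold.

(i) If $p,q,p',q'\in\Sigma_1$ and $p-q=p'-q'\ne0$, then $(p',q')$ is $(p,q)$ or $(-q,-p)$.

(ii) Distinct points of $\Sigma_0$ are at least $H^{-5}$ apart.

To prove (i), use integer coordinates, in which $|p|^2$ varies over $\Sigma_1$ by at most $H_2=CH\gamma^{-1/100}$. In a counterexample, the vectors $e_1=p-q$, $e_2=p-p'$ and $e_3=p+q'$ are nonzero and sum to $2p$. Their pairwise scalar products are $O(H_2)$.

Two of any three planar vectors make an angle with $|\cos|\ge1/2$. So one of the three, $e$, has $|e|^2\le CH_2$ and $|p\cdot e|\le CH_2$. At most $CH_2^2R$ points $p$ admit such an $e$. Each lies in $\Sigma_1$ for a set of $x$ of measure $CH_2/R^2$. The total measure is $CH_2^3/R=o(1)$.

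To prove (ii), put $e=p-q$, again in integer coordinates. Then $(p+q)\cdot e$ takes one of $CH^2$ values. Each value allows at most $CR\gcd(e)/|e|$ choices of $p+q$. Summing over $0<|e|\le H^{-5}R$ gives at most $CH^{-3}R^2\Lambda$ pairs. Each pair excludes a set of $x$ of measure $CH^2/R^2$, and the total is $o(1)$.

Let $P$ project onto $\Sigma_0$, and put $Q=1-P$. Split $\tilde F=F'+F''$, where $F''$ contains the entries with $p-q\in\Sigma_0-\Sigma_0$. The two parts are independent, and $PF'P=0$. Put $N=PF''P$.

By (i), every nonzero entry of $F''-N$ has an index outside $\Sigma_1$. Hence $\mathbb E\|B(F''-N)B\|_2^2\le CH^5\gamma^{1/100}$. With Lemma 4, and for small $\delta_0$, this shows that
$$\|Z-B(F'+N)B\|\le\gamma^{1/300}$$
with probability $1-o(1)$. It is therefore enough to bound the inverse of $U-B(F'+N)B$ by $H^C$, and then to choose $\delta_0$ small.

Put $J=QBF'P$ and $X'=QBF'BQ$. A centred Gaussian matrix $M$ of size $n$ has norm at most $C\sqrt{\log n}\,\max(\|\mathbb EMM^*\|,\|\mathbb EM^*M\|)^{1/2}$, with probability $1-O(1/n)$ [20]. So with probability $1-o(1)$,
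$$\|J\|\le C\Lambda\sqrt\gamma,\qquad \|X'\|\le C\Lambda H^{-1/2}.$$
The $Q$ block is then invertible. By the Schur complement formula, it remains to bound by $H^C$ the inverse of
$$\mathcal M=\gamma^{-1}\big(PAP+J^*(QUQ-X')^{-1}J-N\big).$$

On the range of $Q$ we have $(QUQ-X')^{-1}=\mathrm{sgn}(x-a)+O(\Lambda H^{-1/2})$. Thus $\mathcal M+N/\gamma$ is a real symmetric operator plus $iy/\gamma+o(1)$. Write $\mathcal M=\mathcal S-\mathcal K$, with $\mathcal S^{\mathsf T}=\mathcal S$ and $\mathcal K^{\mathsf T}=-\mathcal K$. Then $\mathrm{Im}\,\mathcal S\ge c$, and both matrices have norm at most $H^C$ with probability $1-o(1)$. Moreover $\mathcal S$ and $\mathcal K-N/\gamma$ depend only on $F'$, on which we now condition.

For $q\ne\pm p$, the entries $N(p,q)/\gamma$ are circular complex Gaussians. By (i), they are independent apart from the relations $N^*=N^{\mathsf T}=-N$. By (ii) and Eq. (8), their variances are at least $H^{-C}$.

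The determinant of $\mathcal M$ has degree at most four in each real Gaussian coordinate, and is nonzero at $N=0$. Its logarithmic derivative in one coordinate is thus a sum of at most four simple poles. So all these derivatives are at most $H^C$, with probability $1-o(1)$.

Write $\mathcal M^{-1}=G_s+G_a$, with $G_s$ symmetric and $G_a$ antisymmetric. The complex derivative of $\log\det\mathcal M$ with respect to $N(p,q)/\gamma$ is $-2G_a(q,p)$. Also $G_a(-p,p)=0$ identically. Hence $G_a$ is a diagonal matrix plus $O(H^C)$.

Adding and subtracting the inverse relations for $\mathcal M$ and $\mathcal M^{\mathsf T}$ gives
$$\mathcal SG_s=1+\mathcal KG_a,\qquad \mathcal SG_a=\mathcal KG_s.\tag{24}$$
Eliminating $G_s$, we obtain
$$\big|(\mathcal S-\mathcal K\mathcal S^{-1}\mathcal K)(p,p)\big|\;|G_a(p,p)|\le H^C.$$

Take $q=p^\perp\in\Sigma_0$. The first factor is the modulus of a quadratic polynomial in $\mathrm{Re}\,N(p,q)/\gamma$, with leading coefficient $\mathcal S^{-1}(q,q)$. Since $\mathrm{Im}\,\mathcal S\ge c$, this coefficient has modulus at least $c\|\mathcal S\|^{-2}\ge H^{-C}$. So the first factor is at least $H^{-C}$ for every $p$, with probability $1-o(1)$. This bounds $G_a$ by $H^C$, and Eq. (24) then bounds $G_s$. ∎

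## References

[1] J. T. Chalker and Z. J. Wang, Phys. Rev. Lett. **79**, 1797 (1997).

[2] J. T. Chalker and Z. J. Wang, *Spectrum of the Fokker-Planck operator representing diffusion in a random velocity field*, arXiv:cond-mat/9906299.

[3] J. A. Aronovitz and D. R. Nelson, Phys. Rev. A **30**, 1948 (1984); D. S. Fisher, D. Friedan, Z. Qiu, S. J. Shenker and S. H. Shenker, Phys. Rev. A **31**, 3841 (1985); V. E. Kravtsov, I. V. Lerner and V. I. Yudson, J. Phys. A **18**, L703 (1985).

[4] B. Tóth and B. Valkó, J. Stat. Phys. **147**, 113 (2012).

[5] G. Cannizzaro, L. Haunschmid-Sibitz and F. Toninelli, arXiv:2106.06264.

[6] G. Chatzigeorgiou, P. Morfe, F. Otto and L. Wang, arXiv:2212.14244.

[7] S. Armstrong, A. Bou-Rabee and T. Kuusi, *Superdiffusive central limit theorem for a Brownian particle in a critically-correlated incompressible random drift*, arXiv:2404.01115 (version of September 2026).

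[8] J. Miller and Z. J. Wang, Phys. Rev. Lett. **76**, 1461 (1996).

[9] Y. Han, arXiv:2609.01295.

[10] J. Meibohm and S. H. L. Klapp, arXiv:2610.41991.

[11] A. Naddaf and T. Spencer, *Estimates on the variance of some homogenization problems*, preprint (1998); A. Gloria and F. Otto, Ann. Probab. **39**, 779 (2011).

[12] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985); J. Feinberg and A. Zee, Nucl. Phys. B **504**, 579 (1997).

[13] A. Black, R. Drogin and F. Hernández, arXiv:2506.06468.

[14] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, *Matrix concentration inequalities and free probability*, arXiv:2108.06312, Sec. 4.2.

[15] M. Demuth, M. Hansmann and G. Katriel, J. Funct. Anal. **257**, 2742 (2009).

[16] J. Nash, Amer. J. Math. **80**, 931 (1958).

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005), Chap. 9.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Theorem 4.1.9.

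[19] J. Bourgain, Geom. Funct. Anal. **3**, 107 (1993), Lemma 3.18.

[20] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
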